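# Nesting of partially-joint structures in multi-source data: a threshold at six sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrative decomposition of Choi and Jung, multi-source data are summarized by a partially-joint structure, which records how many latent scores each subset of the sources shares. The scores are linearly independent, and those involving a common source are orthogonal. We ask which structures are limits of which when the signal rank of each source is fixed. Under Gaussian noise, the answer determines which false structures can be rejected as the noise vanishes. An obvious limit occurs when the scores of two disjoint sets of sources become equal, so that the two sets merge. We prove that for at most five sources, and arbitrary ranks, every limit structure is obtained by such merges. For six sources this is false: signals with thirty scores, each shared by two sources, can converge to a signal with twelve scores, each shared by five. The proof shows that the orthogonal rank of a graph equals its chromatic number whenever six cliques cover its edges. It follows that a Kochen–Specker set in any finite dimension needs at least seven contexts. This bound is sharp, and was previously established for symmetric parity proofs.

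## 1. Introduction

When several groups of variables are measured on the same subjects, as in multi-omics studies, one wants to know which groups share latent variation. A common model for $K$ such data blocks is

$$X_k=Z_k+E_k\in\mathbb R^{p_k\times n},\qquad k=1,\dots,K, \tag{1}$$

where $Z_k$ is a signal of rank $r_k$ and $E_k$ is noise. Choi and Jung (2022) decompose the row spaces of the $Z_k$ into score subspaces $W_S$, one for each non-empty set $S$ of sources. The list of dimensions of the $W_S$ is the *partially-joint structure*. Their framework has a distinctive orthogonality rule: $W_S$ and $W_T$ are orthogonal when $S$ and $T$ overlap, and may be correlated when $S$ and $T$ are disjoint.

Each structure defines a statistical model, and in this paper we ask how these models are nested. If the true signal is a limit of signals with another structure, no test can reject that structure with probability above its level. One kind of limit is evident. A score shared by $\{1,2\}$ can approach a score specific to $\{3\}$, and the two then become one score shared by $\{1,2,3\}$. Do such merges account for all limits?

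We show that they do for $K\le5$, whatever the ranks, and that they do not for $K\ge6$. With six sources, a signal in which every score is shared by five sources can be a limit of signals in which no three sources share a score and no score is individual. Merging cannot produce this limit, because a set of size five is not a disjoint union of pairs. The main work is the positive result, which we reduce to a colouring theorem for subspaces indexed by the subsets of a six-element set.

Joint and individual variation was modelled by Lock et al. (2013) and Feng et al. (2018). Partial sharing was treated, under other orthogonality rules, by Gaynanova and Li (2019), Yi et al. (2023) and Prothero et al. (2024). Sergazinov et al. (2024) give conditions for separating joint from individual subspaces, and Kim and Jung (2026) test the alignment of scores. These works concern identifiability, estimation and testing. We know of no earlier description of the nesting order.

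The closest mathematical results come from quantum foundations. A Kochen–Specker set is a collection of orthogonal bases, called contexts, whose vectors cannot be labelled 0 and 1 with exactly one 1 in each context (Kochen and Specker, 1967). Lisoněk et al. (2014) asked for the least possible number of contexts. They found a set with seven and proved that seven is minimal among symmetric parity proofs. Their set is the smallest known by this measure (Budroni et al., 2022), and Cui et al. (2025) study such configurations as quantum perfect matchings. Our six-source counterexample is built from their set. Our colouring theorem removes both the symmetry and the parity assumption from their lower bound, which to our knowledge had not been done.

Section 2 defines the models and the nesting order, and Section 3 gives its inferential meaning. The main results are in Section 4. All proofs are in the supplementary material.

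## 2. Statistical framework

### 2.1. Partially-joint structures

An *index-set* is a non-empty subset of $\mathcal K=\{1,\dots,K\}$. A *structure* $\mathfrak S$ is a finite multiset of index-sets, containing $r(S)$ copies of $S$. Its number of scores is $|\mathfrak S|=\sum_S r(S)$.

**Definition 1.** A *score system* on $K$ indices, in a finite-dimensional real or complex inner product space, is a family of subspaces $W_S$, one for each index-set, such that

$$W_S\perp W_T\qquad\text{whenever } S\ne T\text{ and } S\cap T\neq\emptyset .$$

Its structure is given by $r(S)=\dim W_S$.

Fix $n$, the source ranks $r_k\ge1$, and dimensions $p_k\ge r_k$. We ignore row-centring, which only replaces $n$ by $n-1$. A structure is *admissible* if $|\mathfrak S|\le n$ and $\sum_{S\ni k}r(S)=r_k$ for all $k$. Its *model* $\mathcal M(\mathfrak S)$ consists of all tuples $V=(V_1,\dots,V_K)$ of the form

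$$V_k=\bigoplus_{S\ni k}W_S, \tag{2}$$

where $(W_S)$ is a score system in $\mathbb R^n$ with structure $\mathfrak S$ and the $W_S$ are linearly independent. Independence gives

$$\bigcap_{k\in S}V_k=\bigoplus_{T\supseteq S}W_T. \tag{3}$$

Thus $V$ determines $\mathfrak S$, and different models are disjoint.

**Remark 1.** These conditions are the full column rank assumption and the two basic properties in Section 2 of Choi and Jung (2022). On $\mathcal M(\mathfrak S)$, their sequential definition returns the $W_S$, since each of its projections either fixes the right side of (3) or deletes one summand. For arbitrary subspaces $V_k$ it need not yield (2), so we take (2) as a model assumption.

### 2.2. Nesting and merging

Convergence of subspaces means convergence of their orthogonal projections.

**Definition 2.** Let $\mathfrak S$ and $\mathfrak S'$ be admissible. We say that $\mathfrak S'$ is *nested* in $\mathfrak S$, and write $\mathfrak S'\preceq\mathfrak S$, if $\mathcal M(\mathfrak S')$ lies in the closure of $\mathcal M(\mathfrak S)$. A *merge* replaces one copy each of two disjoint index-sets by one copy of their union. We call $\mathfrak S'$ a *merger* of $\mathfrak S$ if it results from zero or more merges.

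**Example 1.** The nesting question depends on the orthogonality rule. Suppose that all the $W_S$ were required to be orthogonal, and let $P_k$ be the projection onto $V_k$. Then $r(S)=\operatorname{tr}\prod_{k\in S}P_k\prod_{k\notin S}(I-P_k)$ would be continuous, and no two distinct structures would be nested.

Suppose instead that scores of overlapping index-sets could be correlated. Let $e_1$ span $W_{\{1,2\}}$ and let $e_1+\epsilon e_2$ span $W_{\{1,3\}}$. As $\epsilon\to0$, the structure $\{1,2\},\{1,3\}$ turns into $\{1,2,3\},\{1\}$. Limits other than mergers would then occur with three sources.

We compare the two relations through a single structure on $K+1$ indices. For $T\subseteq\mathcal K$ put

$$T^*=(\mathcal K\setminus T)\cup\{K+1\}.$$

Let $\mathfrak S*\mathfrak S'$ consist of $\mathfrak S$ together with one copy of $T^*$ for each copy of $T$ in $\mathfrak S'$. A structure is *$d$-colourable* if its members, counted with multiplicity, can be split into $d$ classes of pairwise disjoint sets. Empty classes are allowed.

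## 3. Estimation

Suppose that the entries of the $E_k$ in (1) are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. Let $\mathcal Z(\mathfrak S)$ be the set of signals $Z=(Z_1,\dots,Z_K)$ whose row spaces form an element of $\mathcal M(\mathfrak S)$.

A *confidence set* of level $1-\alpha$ is a data-dependent set of admissible structures that contains $\mathfrak S$ with probability at least $1-\alpha$ whenever $Z\in\mathcal Z(\mathfrak S)$. One such set is

$$\widehat{\mathcal C}=\Big\{\mathfrak S:\ \inf_{Z\in\mathcal Z(\mathfrak S)}\sum_k\|X_k-Z_k\|_F^2\le\sigma^2q\Big\},$$

where $q$ is the $1-\alpha$ quantile of the chi-squared distribution with $n\sum_kp_k$ degrees of freedom. We use $\widehat{\mathcal C}$ only to identify what can be learned, and make no claim about computing it. The next statement combines Theorem 1 below with the usual argument for one-sided inference (see Donoho, 1988).

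**Proposition 1.** *Let $\mathfrak S,\mathfrak S'$ be admissible, and fix a true signal $Z\in\mathcal Z(\mathfrak S')$.*

*(a) If $\mathfrak S'\preceq\mathfrak S$, then for every $\sigma>0$, every confidence set of level $1-\alpha$ contains $\mathfrak S$ with probability at least $1-\alpha$.*

*(b) Otherwise, $\widehat{\mathcal C}$ excludes $\mathfrak S$ with probability tending to one as $\sigma\to0$.*

## 4. Theory

We first give a criterion for nesting that holds for every $K$.

**Theorem 1.** *Let $\mathfrak S,\mathfrak S'$ be admissible, and put $d=|\mathfrak S'|$. The following are equivalent.*

*(a) $\mathfrak S'\preceq\mathfrak S$.*

*(b) $\mathcal M(\mathfrak S')$ meets the closure of $\mathcal M(\mathfrak S)$.*

*(c) There is a score system in $\mathbb R^d$ with structure $\mathfrak S*\mathfrak S'$.*

*Moreover, $\mathfrak S'$ is a merger of $\mathfrak S$ if and only if $\mathfrak S*\mathfrak S'$ is $d$-colourable, and in that case (a)–(c) hold.*

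A $d$-colouring is the same as a score system made of coordinate subspaces of $\mathbb R^d$. The issue is therefore whether general subspaces can save a dimension. Our main theorem says that with six indices they cannot.

**Theorem 2.** *The structure of any score system on at most six indices, in $\mathbb R^d$ or $\mathbb C^d$, is $d$-colourable.*

The proof first reduces a smallest counterexample to pairs and triples. Minimality then forces three rank inequalities. These allow each triple to share a colour with a disjoint pair, in such a way that the remaining pairs can be coloured with the remaining colours.

**Theorem 3.** *Let $\mathfrak S,\mathfrak S'$ denote admissible structures.*

*(a) If $K\le5$, then $\mathfrak S'\preceq\mathfrak S$ if and only if $\mathfrak S'$ is a merger of $\mathfrak S$.*

*(b) Let $K=6$, $n\ge30$ and $r_k=10$ for all $k$. Let $\mathfrak S_2$ contain every set of size two twice, and let $\mathfrak S_5$ contain every set of size five twice. Then $\mathfrak S_5\preceq\mathfrak S_2$, but $\mathfrak S_5$ is not a merger of $\mathfrak S_2$. With these ranks and $n\ge 30$, the equivalence in (a) fails for every $K\ge6$.*

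*(c) For structures $\mathfrak S'$ with only fully joint scores, the equivalence in (a) holds for $K\le6$. It fails for every $K\ge7$ when $n\ge42$ and all $r_k=12$.*

The limit in (b) also affects the algorithm of Choi and Jung (2022). For any fixed angle threshold $0<\lambda<\arcsin(6^{-1/2})$, it returns $\mathfrak S_5$ on some noiseless data with structure $\mathfrak S_2$; see Section A.6. For $K\ge6$ we have the criterion of Theorem 1, but no list of moves that generates the order.

Theorem 3 identifies summaries of a structure that can be bounded from below with confidence. For a real function $f$ on index-sets, put $f(\mathfrak S)=\sum_Sr(S)f(S)$. Call $f$ *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all disjoint $S,T$.

**Corollary 1.** *Assume the setting of Section 3.*

*(a) Let $K\le5$ and let $f$ be subadditive. Then $\min_{\mathfrak S\in\widehat{\mathcal C}}f(\mathfrak S)$ is a lower confidence bound of level $1-\alpha$. For a fixed signal, it equals the true value with probability at least $1-\alpha-o(1)$ as $\sigma\to0$.*

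*(b) In the six-source setting of Theorem 3(b), take the subadditive function $f(S)=\mathbb 1\{|S|\text{ is odd}\}$. If the true structure is $\mathfrak S_5$, the true value is $12$. Yet for every $\sigma>0$, every lower confidence bound of level $1-\alpha$ is at most $0$ with probability at least $1-\alpha$.*

Theorem 2 also has consequences outside statistics. The *orthogonal rank* of a graph is the least dimension in which its vertices can be assigned non-zero vectors so that adjacent vertices receive orthogonal vectors. A *context* is now any family of non-zero, mutually orthogonal projections that sum to the identity.

**Corollary 2.** *(a) If at most six cliques cover the edges of a finite graph, then its real and complex orthogonal ranks equal its chromatic number.*

*(b) Given at most six contexts in $\mathbb C^d$, the projections in them can be labelled 0 and 1 so that each of these contexts contains exactly one projection labelled 1.*

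*Both statements fail with seven in place of six. In particular, the least number of contexts in a Kochen–Specker set, over all finite dimensions, is seven.*

## References

Budroni, C., Cabello, A., Gühne, O., Kleinmann, M., Larsson, J.-Å., 2022. Kochen–Specker contextuality. Rev. Mod. Phys. 94, 045007.

Choi, S., Jung, S., 2022. Integrative decomposition of multi-source data by identifying partially-joint score subspaces. arXiv:2203.14041.

Cui, D., Mančinska, L., Nezhadi, S.S., Roberson, D.E., 2025. Quantum perfect matchings. arXiv:2502.05136.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420.

Edmonds, J., 1965. Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards 69B, 125–130.

Feng, Q., Jiang, M., Hannig, J., Marron, J.S., 2018. Angle-based joint and individual variation explained. J. Multivariate Anal. 166, 241–265.

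Gaynanova, I., Li, G., 2019. Structural learning and integrative decomposition of multi-view data. Biometrics 75, 1121–1132.

Kim, K., Jung, S., 2026. Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Kochen, S., Specker, E.P., 1967. The problem of hidden variables in quantum mechanics. J. Math. Mech. 17, 59–87.

Lisoněk, P., Badziąg, P., Portillo, J.R., Cabello, A., 2014. Kochen–Specker set with seven contexts. Phys. Rev. A 89, 042101.

Lock, E.F., Hoadley, K.A., Marron, J.S., Nobel, A.B., 2013. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. Ann. Appl. Stat. 7, 523–542.

Plantholt, M.J., Tipnis, S.K., 1997. The chromatic index of multigraphs of order at most 10. Discrete Math. 177, 185–193.

Prothero, J., Jiang, M., Hannig, J., Tran-Dinh, Q., Ackerman, A., Marron, J.S., 2024. Data integration via analysis of subspaces (DIVAS). arXiv:2212.00703.

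Rosenfeld, M., 1991. Almost orthogonal lines in $E^d$. DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 4, 489–492.

Sergazinov, R., Taeb, A., Gaynanova, I., 2024. A spectral method for multi-view subspace learning using the product of projections. arXiv:2410.19125.

Yi, S., Wong, R.K.W., Gaynanova, I., 2023. Hierarchical nuclear norm penalization for multi-view data integration. Biometrics 79; arXiv:2206.12891.

---

# SUPPLEMENTARY MATERIAL

## A. Proofs

### A.1. Some basic facts

The first lemma is due to Rosenfeld (1991). We include the proof to cover complex spaces.

**Lemma A.1.** *Suppose that among any three of $N$ unit vectors in an $m$-dimensional space, some two are orthogonal. Then $N\le2m$.*

*Proof.* Write the Gram matrix as $I+A$. Then $\operatorname{tr}A=\operatorname{tr}A^3=0$. The eigenvalues $\lambda_i$ of $A$ are at least $-1$, and at least $N-m$ of them equal $-1$. Hence

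$$2N=\operatorname{tr}(A^3-3A+2I)=\sum_i(\lambda_i-1)^2(\lambda_i+2)\ge4(N-m).\qquad\square$$

For a multigraph with edge multiplicities $y(e)$, write $y[A]=\sum_{e\subseteq A}y(e)$. The next lemma is a small case of a known result on chromatic indices (see Plantholt and Tipnis, 1997).

**Lemma A.2.** *Let $y$ be a loopless multigraph on six vertices, and let $D\ge0$ be an integer. Suppose that every degree is at most $D$, and that*

$$y[A]\le\tfrac12(|A|-1)D\qquad\text{for }|A|\in\{3,5\}. \tag{A.1}$$

*Then the edges can be split into $D$ matchings.*

*Proof.* We use induction on $D$, the case $D=0$ being trivial. By Edmonds (1965), the convex hull of the matchings is defined by non-negativity, the degree bounds $1$, and the bounds $(|A|-1)/2$ on odd sets $A$. So $y/D$ is a convex combination of matchings, with positive weights. If each of them has at most one edge, then $y$ has at most $D$ edges and we are done.

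Otherwise take a matching $M$ in the combination with at least two edges. Then $y-M\ge0$, and $M$ has an edge inside every five-element set. Each hypothesis has the form $c(y)\le bD$, with $c$ linear and $b\in\{1,2\}$. If it is tight, then $c(M)=b$. If it is not, then $c(y)\le bD-1$ and $c(M)\ge b-1$. In both cases $c(y-M)\le b(D-1)$, and induction applies. $\square$

**Lemma A.3.** *From at most ten distinct triangles of a simple graph, one can choose one edge each so that the chosen edges are distinct.*

*Proof.* A non-empty graph with at most nine edges has a vertex of degree $j\le3$. Deleting it removes $j$ edges and at most $\binom j2\le j$ triangles. By induction, such a graph has no more triangles than edges. Hence any $m\le10$ triangles cover at least $m$ edges, and Hall's marriage theorem applies. $\square$

### A.2. Proof of Theorem 1

Since $\mathcal M(\mathfrak S')$ is non-empty, (a) implies (b).

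*(b) implies (c).* Let $V^{(m)}\in\mathcal M(\mathfrak S)$ converge to $V'\in\mathcal M(\mathfrak S')$, and let $(W'_T)$ be the score system of $V'$. Along a subsequence, the score systems of $V^{(m)}$ converge to a score system $(W_S)$ with structure $\mathfrak S$. We have $W_S\subseteq V'_k$ for $k\in S$, so (3) gives

$$W_S\subseteq\bigoplus_{T\supseteq S}W'_T. \tag{A.2}$$

Give the $d$-dimensional space $\bigoplus_TW'_T$ a new inner product, which agrees with the old one on each $W'_T$ and makes these subspaces mutually orthogonal. The two inner products agree on each $V'_k$, so $(W_S)$ remains a score system.

Put $W_{T^*}=W'_T$. An index-set $S\subseteq\mathcal K$ meets $T^*$ exactly when $S\not\subseteq T$, and then $W_S\perp W_{T^*}$ by (A.2). This proves (c).

*(c) implies (a).* Let $(A_S)$ be the score system in (c). The $A_{T^*}$ are mutually orthogonal and their dimensions sum to $d$, so they span $\mathbb R^d$. Hence $A_S\subseteq\bigoplus_{T\supseteq S}A_{T^*}$ for $S\subseteq\mathcal K$.

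Take any $V'\in\mathcal M(\mathfrak S')$, with score system $(W'_T)$. Let $L:\mathbb R^d\to\mathbb R^n$ be linear and map each $A_{T^*}$ isometrically onto $W'_T$. Then $L$ maps $\bigoplus_{T\ni k}A_{T^*}$ isometrically onto $V'_k$. So the subspaces $W_S=LA_S$, $S\subseteq\mathcal K$, form a score system with structure $\mathfrak S$. Counting dimensions gives $V'_k=\bigoplus_{S\ni k}W_S$.

It remains to make the $W_S$ independent by a small perturbation. Let $B$ be the $n\times|\mathfrak S|$ matrix formed from orthonormal bases of the $W_S$, and put $G=B^\top B$. Since $n\ge|\mathfrak S|$, we can write $B=OG^{1/2}$ with $O^\top O=I$. For $0<\epsilon<1$, set

$$B_\epsilon=O\big((1-\epsilon)G+\epsilon I\big)^{1/2}.$$

Its Gram matrix is positive definite, has unit diagonal, and has every zero entry of $G$. The column blocks of $B_\epsilon$ therefore define an element of $\mathcal M(\mathfrak S)$, which tends to $V'$ as $\epsilon\to0$.

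*Mergers.* The structure $\mathfrak S'$ is a merger of $\mathfrak S$ exactly when $\mathfrak S$ can be split into groups, one for each copy of each $T$ in $\mathfrak S'$, with that group a partition of $T$. Adding $T^*$ to each group gives a $d$-colouring of $\mathfrak S*\mathfrak S'$.

Conversely, each of the $K+1$ indices lies in exactly $d$ members of $\mathfrak S*\mathfrak S'$. Every class of a $d$-colouring is thus a partition of $\{1,\dots,K+1\}$, and so consists of one $T^*$ and a partition of $T$.

Finally, given a $d$-colouring, let $A_S$ be spanned by the standard basis vectors indexed by the colours of the copies of $S$. This gives (c). $\square$

### A.3. Proof of Theorem 2

By adding zero subspaces, we may assume that there are exactly six indices. Suppose that the theorem fails, and take a counterexample $(W_S)$ with $d$ minimal.

We may discard the singletons. Indeed, $\sum_{S\ni k}r(S)\le d$, so any $d$-colouring of the other sets leaves enough colours free for the copies of $\{k\}$.

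**Step 1: removing one dimension.** For $0\ne x\in W_S$, let

$$\mathcal N(x,S)=\{T\ne S:\ W_T\not\perp x\}.$$

Every member of this family is disjoint from $S$.

**Lemma A.4.** *In a counterexample with $d$ minimal, $\mathcal N(x,S)$ cannot be empty, a single set, or two intersecting sets.*

*Proof.* In each case we construct a score system in $x^\perp$. Replace $W_S$ by $W_S\cap x^\perp$. If $\mathcal N(x,S)$ has a member $T_1$, replace $W_{T_1}$ by $W_{T_1}\cap x^\perp$. Each of these subspaces loses one dimension.

If there is a second member $T_2$, replace $W_{T_2}$ by its orthogonal projection onto $x^\perp$. This loses no dimension, since $x\in W_{T_2}$ would imply $x\perp W_{T_1}$. It also preserves orthogonality to the other new subspaces, because they lie in $x^\perp$.

By minimality, the new structure is $(d-1)$-colourable. One more colour serves for the removed copies of $S$ and $T_1$, a contradiction. $\square$

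If $|S|\ge4$, at most one non-singleton is disjoint from $S$. So $W_S=0$ by the lemma, and only pairs and triples occur.

Next, two complementary triples $S$ and $S^c$ cannot both occur. If they did, take unit vectors $x\in W_S$ and $x'\in W_{S^c}$. Choose a linear isometry $U$ that sends $x'$ to $x$ and fixes $\{x,x'\}^\perp$ pointwise. Replace $W_T$ by $UW_T$ for every $T\subseteq S^c$.

A subspace whose index-set meets both $S$ and $S^c$ is fixed pointwise by $U$. No orthogonality is required between a subset of $S$ and a subset of $S^c$. The result is thus a score system with the same structure. In it, $x\in W_S\cap W_{S^c}$, so $\mathcal N(x,S)=\{S^c\}$. This contradicts Lemma A.4.

**Step 2: rank inequalities.** Regard pairs as edges of the complete graph on the six indices. For each triangle $T$ of this graph, put

$$F_T=W_{T^c},\qquad t_T=\dim F_T .$$

By Step 1, the $F_T$ are mutually orthogonal and at most ten are non-zero. Let $F_0$ be the orthogonal complement of their sum, and put

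$$D=\dim F_0=d-\sum_Tt_T.$$

Write $\pi_0$ and $\pi_T$ for the projections onto $F_0$ and $F_T$.

We have $W_e\perp F_T$ unless $e\subset T$. Thus, for adjacent edges $e,e'$ and $T=e\cup e'$,

$$\langle\pi_0u,\pi_0v\rangle+\langle\pi_Tu,\pi_Tv\rangle=0\qquad(u\in W_e,\ v\in W_{e'}). \tag{A.3}$$

For $0\neq x\in F_T$, the family $\mathcal N(x,T^c)$ consists of edges of $T$. By Lemma A.4 it contains all three. Consequently

$$\pi_TW_e=F_T\quad\text{and}\quad t_T\le r(e)\qquad\text{whenever }e\subset T. \tag{A.4}$$

It follows that *$\pi_0$ is injective on each $W_e$*. To see this, let $u\in W_e$ with $\pi_0u=0$. For $T\supset e$, take another edge $e'$ of $T$. By (A.3), $\pi_Tu$ is orthogonal to $\pi_TW_{e'}=F_T$, so $\pi_Tu=0$. Hence $u=0$.

For a set $\mathcal E$ of edges, let $\mathcal T(\mathcal E)$ be the set of triangles containing at least two of them. Let $\pi_{\mathcal E}$ be the projection onto

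$$H_{\mathcal E}=F_0\oplus\bigoplus_{T\in\mathcal T(\mathcal E)}F_T .$$

For $e\in\mathcal E$, the subspace $\pi_{\mathcal E}W_e$ has dimension $r(e)$ and is orthogonal to $F_T$ unless $e\subset T$. By (A.3), these subspaces are orthogonal for adjacent edges of $\mathcal E$.

For a vertex set $A$, write $r[A]=\sum_{e\subseteq A}r(e)$, summed over edges, and $t[A]=\sum_{T\subseteq A}t_T$. Let $\mu(\mathcal E)=\max_{T\in\mathcal T(\mathcal E)}t_T$, with $\mu(\mathcal E)=0$ if $\mathcal T(\mathcal E)$ is empty.

**Lemma A.5.** *For $|A|\in\{3,5\}$,*

$$r[A]\le\tfrac12(|A|-1)D+t[A]. \tag{A.5}$$

*For any set $\mathcal E$ of edges with a common vertex,*

$$\sum_{e\in\mathcal E}r(e)\le D+\sum_{T\in\mathcal T(\mathcal E)}t_T-\mu(\mathcal E). \tag{A.6}$$

*Proof.* For (A.5), let $\mathcal E$ consist of the edges inside $A$, so that $\dim H_{\mathcal E}=D+t[A]$. If $|A|=3$, the three subspaces $\pi_{\mathcal E}W_e$ are mutually orthogonal, which gives the bound.

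If $|A|=5$, collect orthonormal bases of the $\pi_{\mathcal E}W_e$ for $e\subset A$ and of the $F_T$ for $T\subset A$. Among any three of these vectors, two are orthogonal:

- Two vectors from the $F_T$ are always orthogonal.
- Among three edges inside $A$, two are equal or adjacent.
- If two edge vectors are both non-orthogonal to a vector in $F_T$, their edges lie in $T$, so they are equal or adjacent.

Lemma A.1 gives $r[A]+t[A]\le2(D+t[A])$, as required.

For (A.6), the sum $Y=\bigoplus_{e\in\mathcal E}\pi_{\mathcal E}W_e$ is an orthogonal sum inside $H_{\mathcal E}$. It suffices to show that $Y\cap F_T=0$ for each $T\in\mathcal T(\mathcal E)$.

Let $e,e'$ be the edges of $T$ in $\mathcal E$, and let $e''$ be its third edge. A vector $x\in Y\cap F_T$ is orthogonal to all summands of $Y$ except those of $e$ and $e'$. So $x=\pi_{\mathcal E}(u+u')$ with $u\in W_e$ and $u'\in W_{e'}$. Then $\pi_0(u+u')=0$ and $\pi_T(u+u')=x$.

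For $v\in W_{e''}$, add the instances of (A.3) for $(u,v)$ and $(u',v)$. The result is $\langle x,\pi_Tv\rangle=0$. By (A.4), $x=0$. $\square$

**Step 3: pairing triples with edges.** Take $t_T$ copies of each triangle $T$. An *assignment* sends each copy to one of its three edges, so that each edge $e$ receives at most $r(e)$ copies. An assignment exists: choose distinct edges for the occurring triangles by Lemma A.3, and use (A.4).

Given an assignment, let $y(e)$ be $r(e)$ minus the number of copies that $e$ receives. By (A.5), the multigraph $y$ satisfies (A.1) for every assignment.

It suffices to find an assignment for which all degrees of $y$ are at most $D$. Lemma A.2 then colours $y$ with $D$ colours. Each copy of a triple $T^c$ gets one further colour, which it shares with a copy of its assigned edge. This uses $D+\sum_Tt_T=d$ colours, contradicting the choice of $(W_S)$.

**Step 4: lowering the degrees.** Write $\deg k$ for the degree of $k$ in $y$, and call $k$ *overloaded* if $\deg k>D$. Choose an initial assignment that minimizes

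$$\Phi=\sum_k\max(\deg k-D,\,0).$$

We suppose that $\Phi>0$ and derive a contradiction.

The *apex* of a copy of a triangle is the vertex opposite its assigned edge. The copy is *movable* if both edges of the triangle at its apex have $y>0$. A movable copy can be reassigned to either of these edges. If its apex changes from $k$ to $l$, then $\deg k$ falls by one, $\deg l$ rises by one, and the other degrees are unchanged.

Fix any assignment and any vertex $k$. Let $\mathcal E_k$ be the set of edges at $k$ with $y>0$, and let $m_k$ be the number of movable copies with apex $k$. These are exactly the copies with apex $k$ of the triangles in $\mathcal T(\mathcal E_k)$. All other copies of those triangles are assigned to edges of $\mathcal E_k$. Hence, by (A.6),

$$\deg k\le\sum_{e\in\mathcal E_k}r(e)-\Big(\sum_{T\in\mathcal T(\mathcal E_k)}t_T-m_k\Big)\le D+m_k-\mu(\mathcal E_k). \tag{A.7}$$

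If $k$ is overloaded, then $m_k>\mu(\mathcal E_k)$. Therefore *an overloaded vertex is the apex of movable copies of at least two different triangles*.

Call a reassignment *legal* if it moves a movable copy whose apex is overloaded. Call an assignment *reachable* if legal moves lead to it from the initial one.

A legal move lowers the excess at the old apex by one. By minimality of $\Phi$, the new apex must have degree at least $D$ before the move, and so is overloaded after it. Inductively, every reachable assignment has the same $\Phi$, and a degree below $D$ never changes.

Let $R$ be the set of vertices that are overloaded in some reachable assignment. A copy that can be moved legally has all three of its vertices in $R$, since both reassignments are available. The consequence of (A.7) noted above then gives $|R|\ge4$. Also, in the initial assignment,

$$\sum_{k\in R}(\deg k-D)=\Phi>0. \tag{A.8}$$

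We rule out each possible size of $R$.

*Case $|R|=6$.* Each edge lies in four of the six five-element sets, so (A.1) gives $4\sum_ey(e)\le12D$. The degrees then sum to at most $6D$, contrary to (A.8).

*Case $|R|=5$.* The remaining vertex $l$ has degree at most $D$. Thus

$$\sum_{k\in R}\deg k=2y[R]+\deg l\le5D,$$

again contrary to (A.8).

*Case $|R|=4$.* For $k\in R$, let $a_k$ be the number of copies of triangles inside $R$ that have apex $k$, and put

$$\mu_k=\max\{t_T:\ k\in T\subset R\}.$$

Legal moves involve only triangles inside $R$, so they preserve $a_k-\deg k$.

Consider a reachable assignment in which $k$ is overloaded. All movable copies with apex $k$ lie inside $R$, so $m_k\le a_k$. They include two different triangles, which together contain all three edges from $k$ to $R\setminus\{k\}$. These three edges therefore belong to $\mathcal E_k$, and so $\mu(\mathcal E_k)\ge\mu_k$. Now (A.7) gives

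$$a_k-\deg k\ge\mu_k-D.$$

By invariance, this inequality holds in the initial assignment for all $k\in R$. Summing it and using (A.8), we obtain

$$t[R]=\sum_{k\in R}a_k\ge\sum_{k\in R}\mu_k+\Phi .$$

However, the four triangles of $R$ can be matched with its four vertices so that each triangle contains its vertex. Hence $\sum_{k\in R}\mu_k\ge t[R]$, a contradiction.

Thus $\Phi=0$, and Step 3 completes the proof. $\square$

### A.4. Proof of Theorem 3

*Part (a).* The structure $\mathfrak S*\mathfrak S'$ has $K+1\le6$ indices. Combine Theorems 1 and 2.

*Part (b).* We use the 21-vector configuration of Lisoněk et al. (2014). The following description over the field $\mathbb F_4$ makes its orthogonality relations easy to check.

Let $a_1,\dots,a_6\in\mathbb F_4^3$ be the four vectors $(1,s,s^2)$, together with $(0,1,0)$ and $(0,0,1)$. Any three are independent, by the Vandermonde formula and the identity $s^2-s'^2=(s-s')^2$. Let $\psi$ be an isomorphism from $\mathbb F_4^\times$ onto the complex cube roots of unity, and put $\psi(0)=0$. For $i\neq j$, define $w_{ij}=w_{ji}\in\mathbb C^6$ by

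$$w_{ij}(m)=\psi\big(\det(a_i,a_j,a_m)\big),\qquad m=1,\dots,6.$$

This vector vanishes exactly in coordinates $i$ and $j$. For distinct $i,j,k$,

$$\langle w_{ij},w_{ik}\rangle=\sum_{m\notin\{i,j,k\}}\psi(\rho_m),\qquad\rho_m=\frac{\det(a_i,a_j,a_m)}{\det(a_i,a_k,a_m)}.$$

The three ratios $\rho_m$ are distinct. Indeed, if $\rho_m=\rho_{m'}=\rho$ with $m\ne m'$, the non-zero linear form $\det(a_i,a_j-\rho a_k,\cdot)$ would vanish on the basis $a_i,a_m,a_{m'}$. The inner product is thus the sum of the three cube roots of unity, which is zero.

Put $W_{\{i,j\}}=\mathbb Cw_{ij}$ and $W_{\{i,7\}}=\mathbb Ce_i$, where $e_i$ is the $i$th standard basis vector. This is a score system on seven indices in $\mathbb C^6$ in which every pair occurs once. Viewed in $\mathbb R^{12}$, every pair occurs twice, so its structure is $\mathfrak S_2*\mathfrak S_5$.

Since $|\mathfrak S_5|=12$, Theorem 1 gives $\mathfrak S_5\preceq\mathfrak S_2$. Every set in a merger of $\mathfrak S_2$ has even size, so $\mathfrak S_5$ is not a merger.

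For $K>6$, replace the index $6$ by the block $\{6,\dots,K\}$ in all index-sets. This duplicates a source and changes neither relation.

*Part (c).* Here $\mathfrak S*\mathfrak S'$ consists of $\mathfrak S$ and $d$ copies of $\{K+1\}$. So $\mathfrak S'\preceq\mathfrak S$ exactly when $\mathfrak S$ has a score system in $\mathbb R^d$, and $\mathfrak S'$ is a merger exactly when $\mathfrak S$ is $d$-colourable. For $K\le6$, apply Theorem 2.

For $K=7$, let $\mathfrak S$ contain every pair twice, and use the system in $\mathbb R^{12}$ above. A colour class contains at most three of the 42 pairs, so twelve colours do not suffice. For $K>7$, duplicate a source. $\square$

### A.5. Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* A signal $Z\in\mathcal Z(\mathfrak S')$ lies in the closure of $\mathcal Z(\mathfrak S)$ exactly when its row spaces lie in the closure of $\mathcal M(\mathfrak S)$. One direction holds because the row space is continuous on matrices of fixed rank. For the other, let $P_k^{(m)}$ be the projections onto approximating subspaces $V_k^{(m)}$. Then $Z_kP_k^{(m)}$ tends to $Z_k$, and has row space $V_k^{(m)}$ for large $m$.

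Part (a) follows because the probability of any event is continuous in the Gaussian mean $Z$. In part (b), Theorem 1 shows that $Z$ is at a distance $\delta>0$ from $\mathcal Z(\mathfrak S)$. The distance from the data to $\mathcal Z(\mathfrak S)$ is then at least $\delta-(\sum_k\|E_k\|_F^2)^{1/2}$. This exceeds $\sigma\sqrt q$ with probability tending to one. $\square$

*Proof of Corollary 1.* In (a), the bound is valid because $\widehat{\mathcal C}$ is a confidence set. There are finitely many admissible structures. So, with probability at least $1-\alpha-o(1)$, the set $\widehat{\mathcal C}$ contains the true structure $\mathfrak S'$ and contains only structures $\mathfrak S\succeq\mathfrak S'$. For these, $f(\mathfrak S)\ge f(\mathfrak S')$ by Theorem 3(a) and subadditivity.

In (b), a lower confidence bound $L$ defines the confidence set $\{\mathfrak S:f(\mathfrak S)\ge L\}$. Apply Proposition 1(a) to $\mathfrak S_5\preceq\mathfrak S_2$, noting that $f(\mathfrak S_2)=0$. $\square$

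*Proof of Corollary 2.* For (a), the orthogonal rank is at most the chromatic number, since colours can be represented by standard basis vectors. Conversely, take an orthogonal representation in dimension $d$, and ignore isolated vertices. Label each vertex by the set of covering cliques that contain it. Let $W_S$ be spanned by the vectors with label $S$, which are mutually orthogonal. These subspaces form a score system, and Theorem 2 gives a proper $d$-colouring of the graph.

For (b), label each projection by the set of contexts that contain it. Let $W_S$ be the sum of the ranges of the projections with label $S$. This is a score system with $\sum_{S\ni k}r(S)=d$ for each context $k$. Every class of a $d$-colouring is therefore a partition of the set of contexts. Take one class, and for each block $S$ choose one projection with label $S$. Give the chosen projections the value 1 and all others the value 0.

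For sharpness, the seven bases in Section A.4 admit no such labelling, because each vector lies in exactly two of them and seven is odd (Lisoněk et al., 2014). The intersection graph of the 42 pairs in the proof of Theorem 3(c) is covered by seven cliques. Its real and complex orthogonal ranks are at most $12$, and its chromatic number is at least $14$. $\square$

### A.6. Example

Algorithm 1 of Choi and Jung (2022) visits the index-sets in decreasing order of size. At each one it computes a flag mean, that is, a leading eigenvector of the sum of the relevant projections. If this vector is within angle $\lambda$ of each relevant subspace, the algorithm accepts it, removes from each of those subspaces the direction nearest to it, and repeats.

Fix $0<\lambda<\arcsin(6^{-1/2})$. Let $C_1,\dots,C_6$ be mutually orthogonal planes in $\mathbb R^n$, with $n\ge30$, and put $V'_k=\bigoplus_{j\ne k}C_j$. Then $V'\in\mathcal M(\mathfrak S_5)$.

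On input $V'$, the six projections sum to at most $5I$. Every direction thus makes an angle of at least $\arcsin(6^{-1/2})$ with some $V'_k$, and the fully joint stage accepts nothing. At the stage $\mathcal K\setminus\{j\}$, two directions spanning $C_j$ are accepted at angle zero. The five relevant projections then sum to at most $4I$, so the stage ends. After these six stages all subspaces are exhausted. The output is $\mathfrak S_5$, however ties are broken.

By Theorem 3(b), there are inputs $V^{(m)}\in\mathcal M(\mathfrak S_2)$ that converge to $V'$. Along a subsequence, the flag means converge step by step to flag means for $V'$. The reduced subspaces converge too, because each accepted limit direction lies in the relevant limit subspaces. Every angle comparison above is strict, so the decisions agree for large $m$. The algorithm therefore reports twelve scores, each shared by five sources, on noiseless data in which every score is shared by exactly two.
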